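\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vp}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{A short proof of the characterization of saturation recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sensor of limited range reports a large frame coefficient only through its
sign. Alharbi, Freeman, Ghoreishi, Johnson, and Randrianarivony proved that such
measurements distinguish the points of a closed ball exactly when, at each point
of the ball, the unsaturated frame vectors span the space. They also gave an
equivalent condition on the open ball. We prove their full theorem by showing
that, up to rescaling, the same pairs of vectors witness the failure of all
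three conditions. The argument works for the ball of any norm and gives a
formula for the critical saturation level of an arbitrary frame.
\end{abstract}

\maketitle

\section{Introduction}

A microphone or a camera pixel responds faithfully only up to some threshold,
and inputs beyond that threshold are clipped. Saturation recovery, or
declipping, is the task of finding the original signal from the clipped output.
For sparse signals this was studied in \cite{LBDB11,FN17}. Alharbi, Freeman,
Ghoreishi, Johnson, and Randrianarivony \cite{AFGJR24} placed the problem in
frame theory and determined which frames allow every vector in a ball to be
recovered. Stability bounds have since been obtained for finite frames in
\cite{FH25} and for random frames in \cite{AFRT25}. Our purpose is to give a
simpler proof of the characterization in \cite{AFGJR24}.

All Hilbert spaces below are real. A family $(x_j)_{j\in J}$ in a Hilbert space
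$H$ is a \emph{frame} if, for some $0<A\leq B<\infty$,
\begin{equation}\label{E:frame}
A\|x\|^2\leq\sum_{j\in J}|\langle x,x_j\rangle|^2\leq B\|x\|^2
\qquad\text{for all }x\in H.
\end{equation}
The set $J$ may be infinite even when $H$ is finite dimensional. Clipping at
level $\lambda>0$ is described by
$\phi_\lambda(t)=\max(-\lambda,\min(t,\lambda))$. Following \cite{AFGJR24}, the
frame \emph{does $\lambda$-saturation recovery on} $X\subseteq H$ if
$x\mapsto(\phi_\lambda(\langle x,x_j\rangle))_{j\in J}$ is one-to-one on $X$. We
write $B_H$ for the closed unit ball.

In Section \ref{S:SR} we prove \cite[Theorem 2.1]{AFGJR24}, which asserts the
equivalence of three conditions. The original proof is a cycle of three separate
arguments. The first constructs a perturbation subject to two norm bounds and
checks the positively saturated, negatively saturated, and unsaturated
coordinates in turn. The second passes from the closed ball to the open ball.
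The third treats interior points first, and then reduces pairs on the sphere to
that case, using strict convexity and another check of the three kinds of
coordinates. We instead solve the scalar equation
$\phi_\lambda(s+t)=\phi_\lambda(s-t)$ at the outset. The nonlinearity then plays
no further part, and what remains is the triangle inequality and one rescaling
argument. In Section \ref{S:crit} we read off the critical saturation level.

The closest related results concern ReLU layers \cite{PKLDH22,HEB23,HEB24}. In
particular, Haider, Ehler, and Balazs \cite[Section 2.1]{HEB24} prove, for finite
frames, the ReLU analogue of the equivalence of (a) and (c) below. One direction
compares active index sets along a segment. The other tests vectors
$x\pm\vp z$ on open domains and then reduces strictly convex domains to open
ones. Several of our ingredients come from this earlier work. Passing to a
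midpoint or convex combination occurs in \cite{AFGJR24,HEB24} and, in
quantitative form, in \cite{FH25}. Rescaling $x$ and moving orthogonally to the
unsaturated vectors occur in \cite{AFGJR24}. The use of the sum and difference of
two signals is familiar from the work of Balan, Casazza, and Edidin on phase
retrieval \cite{BCE06}. What we add is an exact description of the pairs with
equal measurements, which serves for both necessity and sufficiency, and the
observation that one such pair violates all three conditions at once.

\section{Saturation recovery}\label{S:SR}

Real phase retrieval is governed by the fact that $|s+t|=|s-t|$ exactly when
$t=0$ or $s=0$. The corresponding fact for clipping is
\begin{equation}\label{E:scalar}
\phi_\lambda(s+t)=\phi_\lambda(s-t)
\quad\Longleftrightarrow\quad
t=0\ \text{ or }\ |s|\geq\lambda+|t|.
\end{equation}
Indeed, two distinct numbers have the same image under $\phi_\lambda$ exactly
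when both lie in $[\lambda,\infty)$ or both lie in $(-\infty,-\lambda]$. For the
numbers $s\pm t$, this says that $s-|t|\geq\lambda$ or $s+|t|\leq-\lambda$.

Given a frame $(x_j)_{j\in J}$ of $H$ and $x,z\in H$, put
\begin{gather*}
J_\lambda(x)=\{j\in J:|\langle x,x_j\rangle|\leq\lambda\},\qquad
J^\sharp_\lambda(x)=\{j\in J:|\langle x,x_j\rangle|<\lambda\},\\
S(z)=\{j\in J:\langle z,x_j\rangle\neq0\}.
\end{gather*}
When $H$ is finite dimensional, a subfamily of a frame is a frame if and only if
it spans $H$: the upper bound is inherited, and a spanning family contains a
basis, which gives a lower bound. Thus, for $I\subseteq J$,
\begin{equation}\label{E:span}
(x_j)_{j\in I}\text{ is not a frame of }H
\quad\Longleftrightarrow\quad
I\cap S(z)=\emptyset\text{ for some }z\neq0.
\end{equation}

\begin{thm}[{\cite[Theorem 2.1]{AFGJR24}}]\label{T:main}
Fix $\lambda,\alpha>0$ and a frame $(x_j)_{j\in J}$, finite or infinite, of a
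finite dimensional Hilbert space $H$. Each of the following statements implies
the other two.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The frame does $\lambda$-saturation recovery on $\alpha B_H$.
\item The vectors indexed by $J^\sharp_\lambda(x)$ form a frame of $H$ whenever
$\|x\|<\alpha$.
\item The vectors indexed by $J_\lambda(x)$ form a frame of $H$ whenever
$\|x\|\leq\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}
Any two distinct vectors can be written as $x+z$ and $x-z$ with $z\neq0$. By
\eqref{E:scalar} and \eqref{E:span}, statement (a), (b), or (c) therefore fails
if and only if some pair $(x,z)$ with $z\neq0$ satisfies, respectively,
\begin{alignat*}{4}
&(\mathrm a')\qquad&\|x\pm z\|&\leq\alpha\quad\text{and}\quad&
|\langle x,x_j\rangle|&\geq\lambda+|\langle z,x_j\rangle|\quad&
&\text{for all }j\in S(z),\\
&(\mathrm b')\qquad&\|x\|&<\alpha\quad\text{and}\quad&
|\langle x,x_j\rangle|&\geq\lambda&
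&\text{for all }j\in S(z),\\
&(\mathrm c')\qquad&\|x\|&\leq\alpha\quad\text{and}\quad&
|\langle x,x_j\rangle|&>\lambda&
&\text{for all }j\in S(z).
\end{alignat*}
A pair satisfying $(\mathrm a')$ satisfies $(\mathrm c')$, as
$2\|x\|\leq\|x+z\|+\|x-z\|$.

Now let $(x,z)$ satisfy $(\mathrm b')$ or $(\mathrm c')$. Then $S(z)$ is finite,
since $\sum_j|\langle x,x_j\rangle|^2<\infty$. Taking $r$ slightly above $1$ for
$(\mathrm b')$, or slightly below $1$ for $(\mathrm c')$, we get
\[
\|rx\|<\alpha\quad\text{and}\quad|\langle rx,x_j\rangle|>\lambda
\quad\text{for all }j\in S(z).
\]
These are finitely many strict inequalities, and $S(\vp z)=S(z)$ for $\vp>0$.
Hence, for small $\vp>0$, the pair $(rx,\vp z)$ satisfies all of
$(\mathrm a')$, $(\mathrm b')$, and $(\mathrm c')$. So if one of the three
statements fails, they all do.
\end{proof}

The proof uses only the homogeneity and the triangle inequality of the norm
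defining the ball, and the dimension enters only through \eqref{E:span}. This
gives the following extension.

\begin{cor}\label{C:general}
Theorem \ref{T:main} holds for frames of a Hilbert space $H$ of any dimension.
It also holds when the balls in \textup{(a)}, \textup{(b)}, and \textup{(c)} are
taken with respect to any one norm on $H$.
\end{cor}

\begin{proof}
By \eqref{E:frame}, the sets $J_\lambda(x)$ and $J^\sharp_\lambda(x)$ have finite
complements. It is thus enough to verify \eqref{E:span} when $J\setminus I$ is
finite. This fact goes back to Duffin and Schaeffer \cite{DS52}, and we include
a standard argument. If $I\cap S(z)=\emptyset$ for some $z\neq0$, then the lower
frame bound fails at $z$. Otherwise, the positive operator
$T_Iz=\sum_{j\in I}\langle z,x_j\rangle x_j$ is injective, because
$\langle T_Iz,z\rangle=\sum_{j\in I}|\langle z,x_j\rangle|^2$. It differs by a
finite rank operator from $T_J$, which is invertible by \eqref{E:frame}. The
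Fredholm alternative shows that $T_I$ is invertible, and then
$\|T_I^{-1}\|^{-1}$ is a lower frame bound for $(x_j)_{j\in I}$.
\end{proof}

\section{The critical saturation level}\label{S:crit}

In \cite{AFGJR24}, the \emph{critical saturation level} $\lambda_c$ of a frame is
defined as the infimum of the levels $\lambda>0$ at which it does
$\lambda$-saturation recovery on $B_H$. It is shown there that the infimum is
attained for finite frames, and a formula is given for frames of full spark.
Condition $(\mathrm c')$ yields a formula for every frame.

\begin{cor}\label{C:crit}
Let $(x_j)_{j\in J}$ be a frame of a Hilbert space $H\neq\{0\}$. Then
\begin{equation}\label{E:crit}
\lambda_c=\sup_{z\neq0}\ \sup_{x\in B_H}\ \inf_{j\in S(z)}|\langle x,x_j\rangle|.
\end{equation}
For $\lambda,\alpha>0$, the frame does $\lambda$-saturation recovery on
$\alpha B_H$ if and only if $\lambda\geq\alpha\lambda_c$.
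\end{cor}

\begin{proof}
Let $\mu$ be the right side of \eqref{E:crit}. By Theorem \ref{T:main} and
Corollary \ref{C:general}, recovery on $\alpha B_H$ fails exactly when
$(\mathrm c')$ has a solution with $z\neq0$. For such a solution $S(z)$ is
finite, so $\inf_{j\in S(z)}|\langle x,x_j\rangle|>\lambda$, and hence
$\alpha\mu>\lambda$. Conversely, if $\alpha\mu>\lambda$ then the definition of
$\mu$ provides a solution. Recovery therefore holds exactly when
$\lambda\geq\alpha\mu$, and taking $\alpha=1$ gives $\lambda_c=\mu$.
\end{proof}

In particular, recovery on $B_H$ is possible at the level $\lambda_c$ itself
whenever $\lambda_c>0$. Suppose finally that $(x_j)_{j=1}^m$ has full spark in
$\R^n$, meaning that any $n$ of its vectors are linearly independent. Then every
$S(z)$ with $z\neq0$ has at least $m-n+1$ elements. Every set of exactly that size
occurs, as one sees by taking $z$ orthogonal to the remaining $n-1$ vectors. In
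this case \eqref{E:crit} reduces to \cite[equation (3.2)]{AFGJR24}.

\end{document}
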